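# Value-Based Policy Teaching in a Number of Rounds Independent of the State Space

Claude

*Autonomous unpublished manuscript*

## Abstract

An interested party who pays an agent to change its behavior must often learn by trial which incentives work. Zhang and Parkes (2008) showed that, in a Markov Decision Process, finitely many trials suffice to find a nearly optimal incentive within a budget. Their argument gives a bound exponential in the number of states. We obtain the same guarantee in a number of rounds that depends neither on the number of states nor on the size of the agent's rewards. Fix the discount factor $\gamma$, the action set $A$ and the budget, and let $\rho=\max\{1,\log|A|/\log(1/\gamma)\}$. For strictness $\epsilon$ and value tolerance $\kappa$, our method takes $\tilde O((\epsilon\min\{\epsilon,\kappa\})^{-\rho})$ rounds, and $\tilde O((\epsilon\kappa)^{-\rho})$ rounds if the budget cannot bind. We prove that neither rate can be improved in general beyond logarithmic factors, even with randomization.

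## Introduction

Incentives are often offered in environments far too large to study one situation at a time. A transit authority may discount thousands of connections to relieve a crowded line. A learning platform may attach credits to thousands of exercises. Either can observe a great deal of behavior under one incentive scheme, but can try only a few schemes.

*Value-based policy teaching* (Zhang and Parkes 2008) models this problem. An agent plans in a Markov Decision Process (MDP) with known transitions and private rewards. In each round, an interested party adds bounded, nonnegative rewards to states and observes the agent's policy. The party seeks the most valuable behavior it can afford. Theorem 4 of Zhang and Parkes states that finitely many rounds suffice to come within $\kappa$ of the best policy that can be taught with slack $\epsilon$. The proof covers the space of reward functions with small cubes, so the resulting bound is exponential in the number of states and grows with the range of the rewards.

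Some dependence on the number of states may seem unavoidable, since every state has its own unknown reward and its own incentive. In this paper, we remove this dependence entirely, with no structural assumption on the MDP and no relaxation of the budget. Our bound is also never worse than polynomial in the size of the MDP, the horizon $1/(1-\gamma)$, $1/\epsilon$ and $1/\kappa$. Matching lower bounds show that the worst-case exponent changes at $\gamma|A|=1$, and that meeting a budget exactly makes elicitation harder when $\kappa$ is much larger than $\epsilon$.

The method maintains an interval for the cost of each action to the agent. It tries the most promising incentive consistent with these intervals. If the trial fails, there are two cases. When the costs of the chosen actions are well known, the failure raises the lower bounds on the costs of the rejected actions. When they are poorly known, we measure them all at once by raising the incentive gradually from zero. We weight progress at each state by how easily that state can be reached, and the total weight is bounded however many states there are.

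### Related Work

The closest work is that of Zhang and Parkes (2008), whose model and benchmark we keep. Choosing the hypothesis most valuable to the interested party is one of the heuristics in their experiments. Zhang, Parkes, and Chen (2009) obtain logarithmic convergence for teaching a *prescribed* policy, and Zhang, Chen, and Parkes (2009) give conditions for logarithmic convergence in general environment design. These arguments shrink a volume in parameter space, and their bounds grow with its dimension. Amin, Jiang, and Singh (2017) identify rewards from few demonstrations when the learner may also choose the dynamics, which our interested party cannot do. Ben-Porat et al. (2024) give hardness and approximation results for known rewards, with bonuses on state-action pairs.

Several of our tools are borrowed. Replacing rewards by advantages is a case of potential-based shaping (Ng, Harada, and Russell 1999), and Ben-Porat et al. use advantages to price actions. Recovering a value by integrating choices along a path is the envelope theorem (Milgrom and Segal 2002). We compare policies through the performance difference identity (Kakade and Langford 2002). Our total weight is a discounted variant of the *coverability* coefficient of Xie et al. (2023). Their learning guarantees also depend on the complexity of a class of value functions, whereas our rewards are unrestricted.

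Bounds independent of the state space are familiar in planning (Kearns, Mansour, and Ng 2002), where the exponent $\log|A|/\log(1/\gamma)$ also occurs (Hren and Munos 2008). A planner, however, selects actions and sees rewards. Our interested party does neither. To our knowledge, no such bound was known for policy teaching.

## Problem Definition

The MDP has a finite state set $S$, a set $A$ of $k\ge2$ actions, transition distributions $P_{s,a}$, a discount factor $\gamma\in(0,1)$ and a state $start$. Let $H=1/(1-\gamma)$. Policies are deterministic and stationary unless stated otherwise. For a policy $\pi$ with transition matrix $P_\pi$, and for $f:S\to\mathbb R$, write
$$N_\pi=(I-\gamma P_\pi)^{-1},\qquad V^\pi_f=N_\pi f.$$
The matrix $N_\pi$ is nonnegative, with row sums $H$. For a function $b$ on $S\times A$, write $b_\pi(s)=b(s,\pi(s))$.

The agent's reward $R$ is an arbitrary real function of the state. Our upper bound also allows it to depend on the action. The interested party has reward $G$ and budget $D$. We choose units in which the per-state incentive cap $\Delta_{max}$ is 1 and $G\in[0,1]^S$. We take $\epsilon,\kappa\in(0,1]$, since decreasing them only strengthens the goal.

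**Definition 1.** An *incentive* is a function $\Delta\in[0,1]^S$. It is *admissible* for $\pi$ if $V^\pi_\Delta(start)\le D$.

**Definition 2.** Let $V^{R+\Delta}$ and $Q^{R+\Delta}$ be the optimal value and Q functions for the reward $R+\Delta$. A *response* to $\Delta$ is a policy $\pi$ that is optimal for this reward at every state. It is *$\epsilon$-strict* if $V^{R+\Delta}(s)-Q^{R+\Delta}(s,a)\ge\epsilon$ whenever $a\ne\pi(s)$.

**Definition 3.** *Value-based policy teaching.* Let $v_\epsilon$ be the largest $V_G^\pi(start)$ such that $\pi$ is an $\epsilon$-strict response to an incentive admissible for $\pi$, or $-\infty$ if there is no such policy. A *solution* is an incentive $\Delta$ and a response $\pi$ such that $\Delta$ is admissible for $\pi$ and $V^\pi_G(start)\ge v_\epsilon-\kappa$.

When $R$ is unknown, a *round* consists of offering an incentive and observing a response, with ties broken arbitrarily. The interested party knows everything except $R$, and must stop with an observed solution. As in the original model, earlier rounds may provoke responses that exceed the budget.

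In our constructions we list only the useful actions of each state, and $o$ denotes an absorbing sink. Any remaining actions lead to a *pit*, where $G=0$, one action leads to $o$, and the others stay put. All other rewards will be bounded by a function of $\gamma$. A sufficiently negative reward at the pit, depending only on $\gamma$, therefore makes every action leading there lose by at least 1 under every incentive. We ignore these actions.

Zhang and Parkes prove NP-hardness of exact optimization by a reduction from KNAPSACK, which leaves open the case of fixed $\epsilon$ and $\kappa$. We first show that this case is hard too, which explains why our method solves an integer program between rounds.

**Theorem 1.** *Fix rational $\gamma\in(0,1)$ and $D>0$, and let $q_0=\min\{1,D/H\}$. For $\epsilon\le\gamma^2/3$ and $\kappa\le q_0\gamma^2/56$, finding a solution is NP-hard, even with known rewards and two actions.*

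*Proof.* Take a directed graph with nonnegative edge weights summing to 1. Let $\mathrm{cut}(X)$ be the weight of the edges leaving a vertex set $X$, and let $c^*$ be its maximum. A random set shows that $c^*\ge1/4$. It is NP-hard to find $X$ with $\mathrm{cut}(X)\ge\frac{13}{14}c^*$ (Håstad 2001).

From $start$, move with probability $q_0$ to an edge drawn by weight, and otherwise to $o$. At edge $e=(u,v)$ the agent moves either to a state $g_e$, which leads to $u$, or to a state $f_e$, which leads to $v$. Vertices lead to $o$. Set $R(g_e)=-1-2\gamma/3$ and $G(g_e)=1$, with all other rewards zero. The advantage of moving to $g_e$ is
$$\gamma\big[-1-2\gamma/3+\Delta(g_e)-\Delta(f_e)+\gamma(\Delta(u)-\Delta(v))\big].$$
Paying 1 on $X$ and on every $g_e$ costs at most $q_0H\le D$. The response is $\epsilon$-strict and chooses $g_e$ exactly when $e$ leaves $X$. Hence $v_\epsilon\ge q_0\gamma^2c^*$.

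Conversely, a response to any $\Delta$ chooses $g_e$ only if $\Delta(u)-\Delta(v)\ge2/3$. Such an edge leaves the set $X$ of vertices paid more than $1/2$. A solution thus gives $\mathrm{cut}(X)\ge c^*-1/56\ge\frac{13}{14}c^*$. □

## MIP Formulation

We describe the agent by bounded quantities that do not depend on the scale of $R$. Define the *cost* of an action and the agent's *surplus* from an incentive by
$$c(s,a)=\min\{H,\ V^R(s)-Q^R(s,a)\},\qquad W_\Delta=V^{R+\Delta}-V^R.$$
Both take values in $[0,H]$.

**Lemma 1.** *Let $\pi$ be a response to $\Delta$. For all $s$ and $a$,*
$$c(s,a)\ \ge\ \Delta(s)+\gamma P_{s,a}W_\Delta-W_\Delta(s). \tag{1}$$
*Equality holds for $a=\pi(s)$, so $W_\Delta=N_\pi(\Delta-c_\pi)$. If $\pi$ is $\epsilon$-strict, the two sides differ by at least $\epsilon$ for $a\neq\pi(s)$.*

*Proof.* Let $\beta(s,a)$ be the right side of (1), and let $\bar c(s,a)=V^R(s)-Q^R(s,a)$. Subtracting Bellman equations gives
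$$\bar c(s,a)-\beta(s,a)=V^{R+\Delta}(s)-Q^{R+\Delta}(s,a).$$
This proves the claims with $\bar c$ in place of $c$. Some action at $s$ has $\bar c=0$, so $W_\Delta(s)\ge\Delta(s)$. Hence $\beta\le\gamma H=H-1$ everywhere. Truncation at $H$ therefore does not affect a chosen action, and leaves a gap of at least $1\ge\epsilon$ at any action it does affect. □

The lemma disposes of very small budgets. Let $\pi_0$ be the observed response to $\Delta=0$.

**Lemma 2.** *If $D\le\epsilon\kappa/H$, then $(0,\pi_0)$ is a solution.*

*Proof.* Let $\pi$ be an $\epsilon$-strict response to an admissible $\Delta$. Where $\pi(s)\ne\pi_0(s)$, Lemma 1 and $c(s,\pi_0(s))=0$ give $V^\pi_\Delta(s)\ge W_\Delta(s)\ge\epsilon$. Let $\tau$ be the first time that $\pi$ reaches such a state from $start$. Then $D\ge\epsilon\,\mathbb E[\gamma^\tau]$. The policies agree before $\tau$, so their values under $G$ differ by at most $H\,\mathbb E[\gamma^\tau]\le\kappa$. □

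Now suppose we know bounds $0\le L\le c\le U\le H$. The following mixed integer program finds the most favorable costs $b$ within these bounds. It adapts the big-M encoding of Zhang and Parkes.
$$\max_{b,\widehat\Delta,W,V_G,V_{\widehat\Delta},X}\ V_G(start) \tag{2}$$
subject to the following, for all $s$, $a$ and $f\in\{G,\widehat\Delta\}$:
$$\epsilon(1-X_{sa})\le b(s,a)-\widehat\Delta(s)-\gamma P_{s,a}W+W(s)\le3H^2(1-X_{sa}), \tag{3}$$
$$|V_f(s)-f(s)-\gamma P_{s,a}V_f|\le H(1-X_{sa}), \tag{4}$$
$$L\le b\le U,\qquad 0\le\widehat\Delta\le1,\qquad V_{\widehat\Delta}(start)\le D, \tag{5}$$
$$\textstyle\sum_aX_{sa}=1,\qquad X_{sa}\in\{0,1\}. \tag{6}$$

Constraint 6 selects a policy $\widehat\pi$, and Constraint 4 makes $V_f=V_f^{\widehat\pi}$. Constraint 3 makes $W=N_{\widehat\pi}(\widehat\Delta-b_{\widehat\pi})$ and gives every other action slack at least $\epsilon$. By Lemma 1, every pair in the definition of $v_\epsilon$ is feasible with $b=c$ and $W=W_\Delta$. Thus an optimal $\widehat\pi$ satisfies
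$$V_G^{\widehat\pi}(start)\ge v_\epsilon, \tag{7}$$
and the program is infeasible only if $v_\epsilon=-\infty$.

## Active Indirect Elicitation

Suppose we observe a response $\pi$ to $\Delta$ and know that $W^-\le W_\Delta\le W^+$. To *update with* $(W^-,W^+)$ is to set, for all $s$ and $a$,
$$L(s,a)\leftarrow\max\{L(s,a),\ \Delta(s)+\gamma P_{s,a}W^--W^+(s)\}, \tag{8}$$
$$U(s,\pi(s))\leftarrow\min\{U(s,\pi(s)),\ \Delta(s)+\gamma P_{s,\pi(s)}W^+-W^-(s)\}. \tag{9}$$
By Lemma 1, this preserves $L\le c\le U$. The same lemma supplies one valid pair of bounds without further rounds:
$$W^-=N_\pi(\Delta-U_\pi),\qquad W^+=N_\pi(\Delta-L_\pi). \tag{10}$$

When these are too loose, we run a *ramp of length $m$*. We offer $(i/m)\Delta$ for $i=1,\dots,m-1$ and observe responses $\pi_i$. With $\pi_0$ as before and $\pi_m=\pi$, we set
$$W^-=\frac1m\sum_{i=0}^{m-1}V^{\pi_i}_\Delta,\qquad W^+=\frac1m\sum_{i=1}^{m}V^{\pi_i}_\Delta. \tag{11}$$

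**Lemma 3.** *The bounds (11) are valid. After updating with them, $U_\pi-L_\pi\le2H/m$ at every state.*

*Proof.* Let $V_i=V^{R+(i/m)\Delta}$. The agent could follow $\pi_{i-1}$ at step $i$, or $\pi_i$ at step $i-1$. Hence
$$V_\Delta^{\pi_{i-1}}/m\ \le\ V_i-V_{i-1}\ \le\ V_\Delta^{\pi_i}/m.$$
Summing over $i$ proves validity. Also $W^+-W^-=(V^{\pi}_\Delta-V^{\pi_0}_\Delta)/m\le H/m$. At $a=\pi(s)$, the new terms in (8) and (9) thus differ by at most $(1+\gamma)H/m$. □

To decide when a ramp is worth its length, we weight the states. For $D>0$, put
$$\eta=\frac{\epsilon}{2H},\qquad \theta=\begin{cases}\kappa&\text{if }D\ge H,\\ \min\{\kappa,\eta D\}&\text{if }D<H,\end{cases}\qquad \delta=\frac{\epsilon\theta}{8H}.$$
Let $d\geq1$ be the least integer with $H\sum_{t\ge d}(t+1)\gamma^t\le\delta$. Let $p_t(s)$ be the largest probability of being at $s$ at time $t$, starting from $start$, over nonstationary policies. It can be computed by dynamic programming. Define
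$$w(s)=\sum_{t=0}^{d-1}(t+1)\gamma^tp_t(s),\qquad C=\sum_sw(s),\qquad J=\Big\lceil\log_2\frac{2HC}{\delta}\Big\rceil.$$
We write $w(B)=\sum_{s\in B}w(s)$.

**Lemma 4.** *We have $1\le C\le\sum_{t<d}(t+1)\gamma^t\min\{|S|,k^t\}$. For all policies $\pi,\pi'$ and all $f\in[0,H]^S$,*
$$(N_\pi f)(start)\ \le\ (N_\pi N_{\pi'}f)(start)\ \le\ w\cdot f+\delta.$$

*Proof.* The term $t=0$ gives $C\ge1$, and clearly $\sum_sp_t(s)\le|S|$. Let $P_a$ be the transition matrix of action $a$. Every $P_\pi$ is entrywise at most $\sum_aP_a$. So $p_t$ is at most the $start$ row of $(\sum_aP_a)^t$, which sums to $k^t$.

The first displayed inequality follows from $N_{\pi'}f\ge f$. For the second, expand
$$N_\pi N_{\pi'}=\sum_{t\ge0}\gamma^t\sum_{i=0}^tP_\pi^iP_{\pi'}^{t-i}.$$
The $start$ row of each product is a probability distribution bounded by $p_t$. The terms with $t<d$ contribute at most $w\cdot f$, and the rest at most $\delta$. □

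Algorithm 1 combines these steps. It shrinks the proposed incentive slightly, leaving room in the budget for rare deviations from the predicted policy.

**Algorithm 1** Weighted indirect elicitation

1. Observe $\pi_0$. Set $L\equiv0$ and $U\equiv H$.
2. Solve (2)–(6) for $(b,\widehat\Delta,\widehat\pi)$. If the program is infeasible, **return** $(0,\pi_0)$.
3. Offer $\Delta=(1-\eta)\widehat\Delta$ and observe $\pi$.
4. If $\Delta$ is admissible for $\pi$ and $V_G^\pi(start)\ge V_G^{\widehat\pi}(start)-\kappa$, **return** $(\Delta,\pi)$.
5. Let $\ell=U_\pi-L_\pi$. If $w\cdot\ell\le\delta$, update with (10) and go to line 2.
6. Let $B_j=\{s:H2^{-j}<\ell(s)\le H2^{1-j}\}$. Choose $j\in\{1,\dots,J\}$ to maximize $2^{-j}w(B_j)$.
7. Run a ramp of length $2^{j+1}$, update with (11), and go to line 2.

**Theorem 2.** *For $D>0$, Algorithm 1 returns a solution within*
$$\frac{80\,kH^2CJ^2}{\epsilon\theta}$$
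*rounds. For fixed $\gamma$ and $k$, this is*
$$O\Big((\epsilon\theta)^{-\rho}\log^{\rho+3}\frac{2}{\epsilon\theta}\Big),\qquad \rho=\max\Big\{1,\frac{\log k}{\log(1/\gamma)}\Big\},$$
*uniformly over $S$, $P$, $R$ and $G$.*

*Proof.* Every update preserves $L\le c\le U$, so (7) shows that any returned pair is a solution. We count the rounds spent in the two kinds of unsuccessful iteration.

*Iterations ending at line 5.* Let $E=\{s:\pi(s)\ne\widehat\pi(s)\}$ and $x=(N_\pi\mathbf 1_E)(start)$. For $f\in[0,1]^S$, the identity
$$V_f^{\widehat\pi}-V_f^\pi=\gamma N_\pi(P_{\widehat\pi}-P_\pi)V_f^{\widehat\pi}$$
shows that the two values at $start$ differ by at most $Hx$. If the value test in line 4 fails, taking $f=G$ gives $Hx>\kappa$. If the budget test fails, then $D<H$. Since $V^{\widehat\pi}_\Delta(start)\le(1-\eta)D$, taking $f=\Delta$ then gives $Hx>\eta D$. In either case $x>\theta/H$.

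Let $\widehat W=N_{\widehat\pi}(\Delta-b_{\widehat\pi})$, and consider the predicted slack
$$\begin{aligned}\sigma(s,a)&=b(s,a)-\Delta(s)-\gamma P_{s,a}\widehat W+\widehat W(s)\\&=b(s,a)-b_{\widehat\pi}(s)+\gamma(P_{s,\widehat\pi(s)}-P_{s,a})\widehat W.\end{aligned}$$
The vector $W$ in (3) exceeds $\widehat W$ by $\eta N_{\widehat\pi}\widehat\Delta\in[0,\epsilon/2]^S$. By the second expression for $\sigma$, shrinking the incentive changes each slack by at most $\epsilon/2$. Hence $\sigma_\pi\ge\frac\epsilon2\mathbf 1_E$. For $W^-$ from (10), the bound $b\le U$ gives
$$\widehat W-W^-\ \ge\ \widehat W-N_\pi(\Delta-b_\pi)\ =\ N_\pi\sigma_\pi.$$
Therefore
$$(\widehat W-W^-)(start)\ge\epsilon x/2>4\delta. \tag{12}$$

Let $\phi\in[0,H]^S$ be the increase in $L_{\widehat\pi}$ made by the update. Before the update $L\le b$, and $W^+-W^-=N_\pi\ell$. So (8) gives
$$\phi\ \ge\ \Delta-b_{\widehat\pi}-(I-\gamma P_{\widehat\pi})W^--N_\pi\ell.$$
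Multiplying by $N_{\widehat\pi}$ yields
$$N_{\widehat\pi}\phi\ \ge\ \widehat W-W^--N_{\widehat\pi}N_\pi\ell.$$
Evaluate at $start$ and apply (12) and Lemma 4:
$$w\cdot\phi+\delta\ \ge\ 4\delta-(w\cdot\ell+\delta)\ \ge\ 2\delta.$$
Thus $\sum_{s,a}w(s)L(s,a)$ rises by at least $\delta$. This sum never falls and lies in $[0,kHC]$. There are at most $kHC/\delta$ such iterations, of one round each.

*Iterations ending at line 7.* Here $w\cdot\ell>\delta$. States outside $B_1\cup\dots\cup B_J$ contribute at most $CH2^{-J}\le\delta/2$ to this sum. The chosen $j$ therefore satisfies $H2^{1-j}w(B_j)\ge\delta/(2J)$. Including line 3, the iteration takes
$$2^{j+1}\le 8HJ\,w(B_j)/\delta$$
rounds. Charge $8HJw(s)/\delta$ to the triple $(s,\pi(s),j)$ for each $s\in B_j$. By Lemma 3, the interval of $(s,\pi(s))$ afterwards has length at most $H2^{-j}$. Intervals never widen, so no triple is charged twice. These iterations take at most $8kHCJ^2/\delta$ rounds in all.

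Adding the first and last rounds gives at most $10kHCJ^2/\delta$, which is the stated bound.

*The rate.* Fix $\gamma$ and $k$. Since $\sum_{t\ge d}(t+1)\gamma^t=\gamma^d(dH+H^2)$, minimality of $d$ gives $d=O(\log(1/\delta))$ and $\gamma^{-d}=O(d/\delta)$. By Lemma 4, $C=O(1)$ if $\gamma k<1$, and $C=O(d^2)$ if $\gamma k=1$. If $\gamma k>1$, then $\gamma k=\gamma^{1-\rho}$ and
$$C=O\big(d(\gamma k)^d\big)=O(d^\rho\delta^{1-\rho}).$$
In each case $J=O(\log(1/\delta))$, and the rate follows. □

By Lemma 2, we need the algorithm only when $\theta\ge\epsilon^2\kappa/(2H^2)$. The number of rounds is thus bounded by a function of $k$, $\gamma$, $\epsilon$ and $\kappa$ alone.

The exponent $\rho$ is large when $\gamma$ is close to 1, but the first bound in Theorem 2 adapts to the environment. We always have $C\le H^2|S|$. If all transition distributions are bounded by $\Lambda\nu$ for a single distribution $\nu$, then $p_t\le\Lambda\nu$ for $t\geq 1$, and $C\le\Lambda H^2$.

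## Lower Bounds

We now show that the exponent is the right one. The construction hides one useful action among many, in such a way that an incentive can test only one candidate.

**Theorem 3.** *Fix $\gamma$, $k\ge2$ and $D>0$. For all sufficiently small $\epsilon$ and $\kappa$, there are $S$, $P$ and $G$ for which any randomized method that finds a solution with probability at least $1/2$ for every agent needs $\Omega((\epsilon\kappa)^{-\rho})$ rounds in the worst case. If $D\le\gamma^2/2$, the bound is $\Omega((\epsilon\min\{\epsilon,\kappa\})^{-\rho})$. Both bounds hold for state rewards bounded by a function of $\gamma$.*

*Proof.* We build the environment from *selectors*. If $\gamma k>1$, a selector is a complete $k$-ary tree of depth $r\ge1$ in which the agent chooses a child at each step. Its *weight* is $\lambda=\gamma^r$. Otherwise, a selector has depth 1, its root moves to one of $n$ leaves uniformly at random, and $\lambda=\gamma/n$. In both cases it has at least $\gamma\lambda^{-\rho}$ leaves. For every *target* $y\in(0,\gamma]$, some selector has weight in $[y,2y/\gamma]$.

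Let $\alpha=1/(8H)$ and $q_0=\min\{1,D/H\}$. Take an *upper* selector of weight $\lambda_1$ with target $4\kappa/(q_0\alpha\gamma^2)$. If $D\le\gamma^2/2$, use instead the smaller of this target and $13H\epsilon/\gamma^2$. Call its leaves *gates*.

For each gate, take a separate copy of a *lower* selector with target $24\epsilon/(\alpha\gamma^4)$. Let its weight be $\lambda_2$ and its depth $r$. Call the leaves of these copies *locks*, numbered $1,\dots,M$. Then
$$M\ge\gamma^2(\lambda_1\lambda_2)^{-\rho},\qquad \xi:=\alpha\gamma^2\lambda_2/12\ge2\epsilon/\gamma^2.$$
It suffices to prove that $M/2$ rounds are needed.

*The environment.* Let $Z$ be a set of states carrying functions $\chi_1,\dots,\chi_M:Z\to\{\pm1\}$ that are unbiased and pairwise independent under the uniform distribution. Distinct nontrivial parities on a Boolean cube will do. Below, $\mathbb E$ averages over $Z$. The remaining transitions are as follows.

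- States in $Z$ lead to $o$. State $x_0$ leads uniformly to $Z$, and state $x_i$ leads uniformly to $\{\chi_i=1\}$.
- At lock $i$, the agent moves to $x_0$ or to $x_i$.
- A corridor runs $y_0\to\dots\to y_r\to x_0$.
- A gate has two actions. *Open* leads with probability $\alpha$ to the root of its lower selector, and otherwise to $o$. *Close* leads with probability $\alpha$ to $y_0$, and otherwise uniformly to $Z$.
- At a *test* state, the agent either moves to $o$ or *passes* to a state $g$, which leads uniformly to $Z$.
- From $start$, the test and the upper root each have probability $q/2$, and $o$ has the rest. We fix $q$ below.

Set $G=1$ at $g$ and at the lower roots, and $G=0$ elsewhere. The *null agent* has rewards
$$R(g)=-1-\frac\gamma2+\frac\epsilon\gamma,\qquad R(x_i)=-2\ \ (i\ge1),\qquad R(u)=\frac{(1-\alpha)/2-\xi}{\alpha}-\sum_{t=0}^r\gamma^t,$$
where $u$ is any lower root, and zero elsewhere. *Agent $i$* differs only in having $R(x_i)=-1-\gamma/3$.

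For an incentive $\Delta$, put $h_j=\mathbb E[\Delta\chi_j]$ and $\mu=\mathbb E[\Delta]-\Delta(o)$. Each agent's optimal values satisfy
$$V(x_j)-V(x_0)=R(x_j)+\Delta(x_j)-\Delta(x_0)+\gamma h_j, \tag{13}$$
$$V(g)-V(o)=R(g)+\Delta(g)-\Delta(o)+\gamma\mu, \tag{14}$$
and, at a gate with lower root $u$,
$$Q(\text{open})-Q(\text{close})=\gamma\big[\alpha(V(u)-V(y_0))-(1-\alpha)\mu\big]. \tag{15}$$

*One round tests one lock.* Say that $\Delta$ *probes* $i$ if $h_i\ge1/3$. Always $h_i\le1/2$, and for $i\neq j$,
$$h_i+h_j\le\mathbb E[\max\{\chi_i+\chi_j,0\}]=1/2.$$
So an incentive probes at most one lock. If it does not probe $i$, then by (13) agent $i$ strictly prefers $x_0$ at every lock. Agent $i$ and the null agent then have the same optimal values except at $x_i$, and the same optimal actions everywhere. Under a fixed tie-breaking order, their responses coincide.

*A good incentive for agent $i$.* In tree selectors, mark one child of every internal node, using the child on the route to lock $i$ whenever there is one. In random selectors, mark every leaf. Let $\Delta^*$ pay:

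- $\epsilon/\gamma$ at marked nodes of the upper selector;
- 1 at the roots and marked nodes of all lower selectors;
- 1 at $g$, at $x_i$ and on $\{\chi_i=1\}$;
- nothing elsewhere.

Then $\mu=h_i=1/2$, and $h_j=0$ for $j\ne i$. By (14), the agent passes the test with slack $\epsilon$. By (13), it chooses $x_i$ at lock $i$ with slack $\gamma^2/6$, and $x_0$ at the other locks with slack $2\gamma$.

Call a state's value, less its own reward and payment, its *continuation*. All locks have the same continuation, except that lock $i$ has $\gamma^2/6$ more. By induction up a lower tree, nodes at one depth have equal continuations, except for a larger one on the route to lock $i$. The marked child is therefore chosen with slack at least $\gamma$ times its payment.

For either kind of selector, it follows that $\alpha(V(u)-V(y_0))$ equals $(1-\alpha)/2-\xi$, plus $\alpha\lambda_2\gamma^2/6=2\xi$ at the root above lock $i$. By (15), that gate is opened and all others are closed, each with slack $\gamma\xi\ge\epsilon$. The same induction now applies to an upper tree, with slack at least $\epsilon$. So the response is $\epsilon$-strict.

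The total payment is $q\Pi$, where $\Pi\in[\gamma^2/2,H]$ depends on neither $q$ nor $i$. The lower bound on $\Pi$ comes from the payment at $g$. Set $q=\min\{1,D/\Pi\}\ge q_0$. Then $\Delta^*$ is admissible, and costs exactly $D$ if $D\le\gamma^2/2$. Evaluating $G$ gives
$$v_\epsilon\ge\tfrac12q\gamma^2(1+\alpha\lambda_1). \tag{16}$$

*Every solution for agent $i$ probes $i$.* Let $\pi$ be a response to an incentive $\Delta$ that does not probe $i$. If $\pi$ fails the test, its value is at most $q\gamma^2\alpha/2$. This falls short of (16) by at least $7q_0\gamma^2/16$, which exceeds $\kappa$ when $\kappa$ is small.

Suppose then that $\pi$ passes. By (14),
$$\Delta(g)+\gamma\mathbb E[\Delta]\ge1+\frac\gamma2-\frac\epsilon\gamma,\qquad \mathbb E[\Delta]\ge\mu\ge\frac12-\frac\epsilon{\gamma^2}. \tag{17}$$
Every lock leads to $x_0$ and payments lie in $[0,1]$, so $\alpha(V(u)-V(y_0))\le(1-\alpha)/2-\xi$ at every lower root. Thus (15) is at most $\gamma(\epsilon/\gamma^2-\xi)<0$. All gates are closed, and $\pi$ has value $q\gamma^2/2$. If $\lambda_1\ge4\kappa/(q_0\alpha\gamma^2)$, this falls short of (16) by at least $2\kappa$.

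In the remaining case, $D\le\gamma^2/2$ and $\lambda_1\ge13H\epsilon/\gamma^2$. We show that $\Delta$ exceeds the budget by comparing its payments with those of $\Delta^*$.

By (17), $\Delta$ saves at most $\epsilon$ from the test onward. Let $K=\gamma(1-\alpha+\alpha\gamma^{r+2})\in[7\gamma/8,\gamma]$. After a closed gate, $\Delta^*$ pays $K/2$, while $\Delta$ pays at least $K\,\mathbb E[\Delta]\ge K/2-\epsilon/\gamma$. The total discounted probability of the gates, seen from the upper root, is the same under both responses and is at most 1. Within the upper selector, $\Delta^*$ pays at most $H\epsilon/\gamma$. Finally, the gate opened under $\Delta^*$ has discounted probability $\lambda_1$, and the payment after it is at most $\gamma\alpha H\le K/2-\gamma/4$. Together these give
$$V^\pi_\Delta(start)-D\ \ge\ \frac{q\gamma}2\Big(\frac{\gamma\lambda_1}4-\epsilon-\frac\epsilon\gamma-\frac{H\epsilon}\gamma\Big)\ \ge\ \frac{q\gamma}2\Big(\frac{\gamma\lambda_1}4-\frac{3H\epsilon}\gamma\Big)>0.$$

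*Counting rounds.* Take a method that uses at most $T$ rounds, fix its random choices, and run it against the null agent. It probes at most $T$ locks. For every other $i$, the run against agent $i$ is identical and contains no solution. Averaging over the random choices and a uniform $i$, the success probability is at most $T/M$. Hence $T\ge M/2$. □

Theorems 2 and 3 together give the following.

**Corollary 1.** *Fix $\gamma$, $k$ and $D>0$. As $\epsilon,\kappa\to0$, the optimal worst-case number of rounds over MDPs of all sizes is, up to logarithmic factors,*

- *$(\epsilon\kappa)^{-\rho}$, if $D\ge H$ or $\kappa\le\epsilon$;*
- *$(\epsilon\min\{\epsilon,\kappa\})^{-\rho}$, if $D\le\gamma^2/2$.*

## Discussion: Teaching in Large Environments

Our results count changes to the incentive scheme. They leave several questions about the other resources that teaching requires.

- **Partial observation.** As in the original model, each round reveals the agent's whole policy. The ramp uses this to measure the surplus at states the agent is not visiting. Under what conditions do observed trajectories suffice?
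- **Efficient planning.** Theorem 1 rules out polynomial time in general, unless P = NP. Every step of Algorithm 1 other than program (2)–(6) is elementary, so it would be useful to identify environments in which that program is tractable.
- **Remaining gaps.** We have not determined the logarithmic factors, or the rate when $\gamma^2/2<D<H$ and $\kappa$ is much larger than $\epsilon$.

## Conclusions

The number of rounds needed for value-based policy teaching is controlled by the number of actions, the discount factor and the desired accuracy, regardless of the number of states. An optimistic method that measures action costs along ramps of incentives attains the optimal worst-case rate up to logarithmic factors. At fixed accuracy, a constant number of rounds suffices in every environment, even though choosing the incentive remains NP-hard.
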